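# Average Value-at-Risk and Mixed M-Estimators: Approximation Rates and the Sign of the Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Average Value-at-Risk is not the minimizer of an expected error, but it can be approximated by a weighted sum of $r$ such minimizers. The usual choice, an average of $r$ quantiles, has error of order $1/r$. We ask whether other convex error functions can do better, uniformly over distributions on a fixed bounded interval with density below a fixed bound. With nonnegative weights the best order is exactly $1/r$. With weights of both signs it is $1/r^2$, up to logarithmic factors. If the density is also bounded away from zero on the interval, nonnegative weights attain the faster rate. The lower bounds assume no smoothness of the error functions and no bound on the weights. In linear regression with noise of this kind, independent of bounded predictors, a mixture with $O(N^{1/4}\log^5N)$ terms is asymptotically equivalent to the least squares residual estimator. Over all the bounded densities, nonnegative mixtures need order $N^{1/2}$ terms to be uniformly $\sqrt N$-consistent, even without predictors.

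*Key words:* Average Value-at-Risk, M-estimators, mixed quantile regression, elicitability, optimal approximation, linear regression

## 1. Introduction

Many risk calculations are organized around quantiles. An analyst who needs the average loss in the tail fits several quantile regressions and averages the results. Every additional level costs another parameter and another term in the optimization problem. It is therefore natural to ask how much accuracy $r$ terms can buy, and whether quantiles are the right terms to use.

To make this precise, fix $\alpha\in(0,1)$ and put $\bar\alpha=1-\alpha$. For a random variable $Y$ with cumulative distribution function (cdf) $F$, let $\mathsf{V@R}_\tau(Y)$ be the left $\tau$-quantile. The Average Value-at-Risk is

$$
\mathsf{AV@R}_\alpha(Y)=\frac1{\bar\alpha}\int_\alpha^1\mathsf{V@R}_\tau(Y)\,d\tau=\min_{t}\Big\{t+\frac1{\bar\alpha}\mathbb E[Y-t]_+\Big\} \tag{1}
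$$

(Rockafellar and Uryasev 2002). We abbreviate it to $A(Y)$ or $A(F)$.

An *error function* is a convex $\psi:\mathbb R\to\mathbb R$ with $\psi(t)\to\infty$ as $|t|\to\infty$. For bounded $Y$, its *M-functional* $S(Y)$ is the smallest minimizer of $\theta\mapsto\mathbb E\psi(Y-\theta)$. The check function $\tau[t]_++(1-\tau)[-t]_+$ gives $\mathsf{V@R}_\tau$. An *$r$-term mixture* is a functional

$$
T=\sum_{j=1}^r\lambda_jS_j,\qquad \lambda_j\in\mathbb R,\qquad \sum_{j=1}^r\lambda_j=1, \tag{2}
$$

where $S_j$ is the M-functional of an error function $\psi_j$.

Chun, Shapiro and Uryasev (2011, Proposition 1), following Rockafellar et al. (2008), showed that a mixture can be estimated by a single regression. Given observations $(Y_i,\boldsymbol X_i)$, $i=1,\dots,N$, one solves

$$
\operatorname*{Min}_{\boldsymbol\beta,\theta_1,\dots,\theta_r}\ \sum_{i=1}^N\sum_{j=1}^r\psi_j\big(Y_i-\boldsymbol\beta^{\mathsf T}\boldsymbol X_i-\theta_j\big) \tag{3}
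$$

and reports $\sum_j\lambda_j\check\theta_j+\check{\boldsymbol\beta}^{\mathsf T}\boldsymbol x$ at the predictor value $\boldsymbol x$. The weights do not enter (3), so the problem is convex whatever their signs. Their proposition allows arbitrary convex functions and real weights. For $\mathsf{AV@R}_\alpha$, however, they use check functions and the midpoint rule

$$
\lambda_j=1/r,\qquad S_j=\mathsf{V@R}_{\alpha_j},\qquad \alpha_j=\alpha+(j-\tfrac12)\bar\alpha/r. \tag{4}
$$

We determine what can be gained from the freedom that (4) leaves unused.

Earlier work gives an impossibility result for one term and several constructions with quantiles. A single M-functional cannot equal $\mathsf{AV@R}_\alpha$, whose level sets are not convex (Weber 2006, Gneiting 2011). Weighted quantiles are used by Peracchi and Tanase (2008), Emmer et al. (2015) and Storti and Wang (2022). Golodnikov et al. (2019) obtain exact quantile mixtures for distributions with equally likely atoms, with the number of levels depending on the number of atoms. Grechuk et al. (2026) give a recent treatment of the general mixing construction.

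In another direction, Fissler and Ziegel (2016) show that the pair $(\mathsf{V@R}_\alpha,\mathsf{AV@R}_\alpha)$ minimizes a joint expected score, and Frongillo and Kash (2021) bound the dimension needed for such representations. These scores are not of the form (3), and the dimension bounds do not address the approximation error of (2). We know of no earlier quantitative lower bound for (2) with general error functions and $r\ge2$.

Section 2 states the optimal rates and introduces the error functions that attain them. Section 3 proves the lower bounds and Section 4 the upper bounds. Section 5 returns to regression, and Section 6 lists what remains open. Two longer proofs are in the appendices.

## 2. Basic Approximation Procedures

Fix $L>1$ and put $\gamma=1-1/L$. Let $\mathcal B_L$ be the class of distributions on $[0,1]$ with density at most $L$. Let $\mathcal D_L\subset\mathcal B_L$ consist of those whose density is also at least $1/L$ on $[0,1]$. A translation and rescaling reduce any other bounded interval to $[0,1]$. For a cdf on $[0,1]$,

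$$
A(F)=1-\frac1{\bar\alpha}\int_0^1[F(t)-\alpha]_+\,dt. \tag{5}
$$

In particular, $|A(F)-A(G)|\le\bar\alpha^{-1}\sup|F-G|$ for two such cdfs.

For a class $\mathcal F$, define

$$
e_r(\mathcal F)=\inf_T\ \sup_{F\in\mathcal F}|T(F)-A(F)|,
$$

where $T$ ranges over all $r$-term mixtures. Write $e_r^+(\mathcal F)$ when the weights must be nonnegative. Write $e_r^Q(\mathcal F)$ when the weights are real but the error functions must be check functions. Throughout, $c$ and $C$ denote positive constants that depend only on $\alpha$ and $L$ and may change from line to line.

**Theorem 1.** *For every $\alpha\in(0,1)$, $L>1$ and $r\ge2$:*

(i) $\quad c/r\le e_r^Q(\mathcal D_L)\le e_r^Q(\mathcal B_L)\le 1/(2r)$;

(ii) $\quad c/r\le e_r^+(\mathcal B_L)\le 1/(2r)$;

(iii) $\quad c/r^2\le e_r(\mathcal B_L)\le C(\log r)^8/r^2$;

(iv) $\quad c/r^2\le e_r(\mathcal D_L)\le e_r^+(\mathcal D_L)\le C(\log r)^2/r^2$.

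The exponent is thus determined in all six cases. An asterisk means up to logarithmic factors.

| | Check functions, any weights | Any error functions, $\lambda_j\ge0$ | Any error functions, any weights |
|---|---|---|---|
| $\mathcal B_L$ | $r^{-1}$ | $r^{-1}$ | $r^{-2}$ \* |
| $\mathcal D_L$ | $r^{-1}$ | $r^{-2}$ \* | $r^{-2}$ \* |

### 2.1. Mixed quantiles

Part (i) is a classical quadrature argument, included for comparison. The rule (4) equals $\int_0^1r^{-1}\#\{j:\alpha_j>F(t)\}\,dt$. Its integrand is within $1/(2r)$ of $1-[F(t)-\alpha]_+/\bar\alpha$. By (5), its error is at most $1/(2r)$ for every distribution on $[0,1]$. This gives the upper bounds in (i) and (ii).

Conversely, given any levels $\alpha_1,\dots,\alpha_r$, put $E=[0,\alpha]\cup\{\alpha_1,\dots,\alpha_r,1\}$. The quantile functions $u$ and $u+\gamma\operatorname{dist}(u,E)$ define members of $\mathcal D_L$ and agree at all these levels. Their values of $A$ differ by at least $\gamma\bar\alpha/(4r+4)$. This proves (i).

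### 2.2. Smoothed and tilted quantiles

Let $Z$ be independent of $Y$ and have the logistic cdf $K(x)=(1+\tanh x)/2$. Then $\mathbb EZ=0$ and $\mathbb EZ^2=\pi^2/12<1$. For a bandwidth $\delta\in(0,1/2]$, consider

$$
\psi_{\kappa,z}(t)=\frac\delta2\log\cosh\frac t\delta+\Big(z-\frac12\Big)t+\frac\kappa2t^2, \tag{6}
$$

where either $\kappa>0$ and $z\in\mathbb R$, or $\kappa=0$ and $z\in(0,1)$. The case $\kappa=0$ is a convolution-smoothed check function (Fernandes et al. 2021). Adding a quadratic term to interpolate between quantiles and the mean is studied by Maanan et al. (2026).

We have $\psi_{\kappa,z}'(t)=z-K(-t/\delta)+\kappa t$. Hence the M-functional of (6) is

$$
S_{\kappa,z}(Y)=\mathbb EY+x_\kappa(z), \tag{7}
$$

where $x_\kappa$ is the inverse of $x\mapsto G(x)+\kappa x$ and $G$ is the cdf of $Y-\mathbb EY+\delta Z$. In particular, $S_{0,z}(Y)=\mathsf{V@R}_z(Y+\delta Z)$.

**Lemma 1.** *If $Y$ is bounded and $\Pr(Y\in I)\le L|I|+\omega$ for every interval $I$, then*
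$$
0\le A(Y+\delta Z)-A(Y)\le(L\delta^2+\omega\delta)/\bar\alpha .
$$

*Proof.* By symmetry of $Z$, for every $t$,
$$
\mathbb E[Y+\delta Z-t]_+-\mathbb E[Y-t]_+=\delta\int_0^\infty\Pr(Z>v)\Pr(|Y-t|<\delta v)\,dv .
$$
The right side lies between $0$ and $L\delta^2+\omega\delta$. Apply (1). $\square$

**Lemma 2.** *Let $Y$ be bounded, let $F_\delta$ be the cdf of $Y+\delta Z$, and put $g(x)=F_\delta(x)+\kappa x$ with $\kappa\ge0$. Then $g$ is holomorphic and injective on the strip $|\operatorname{Im}x|\le\delta/2$. For real $x_0$, put*
$$
m=\kappa+\tfrac12\min\{F_\delta'(x):x\in\mathbb R,\ |x-x_0|\le\delta/2\}.
$$
*The inverse of $g$ is holomorphic on the disc $|z-g(x_0)|<m\delta/2$, where its values are within $\delta/2$ of $x_0$.*

*Proof.* For real $x$ and $|v|\le1/2$, we have $|\cosh(x+iv)|\le\cosh x$ and $|\arg\cosh(x+iv)|\le|v|$. Since $K'=1/(2\cosh^2)$,
$$
\operatorname{Re}K'(x+iv)\ge K'(x)\cos1\ge K'(x)/2 .
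$$
Thus $\operatorname{Re}g'>0$ on the strip, and $\operatorname{Re}g'\ge m$ on the disc $|x-x_0|\le\delta/2$. Integration along segments shows that $g$ is injective on the strip and that $|g(x)-g(x_0)|\ge m|x-x_0|$ on this disc. Rouché's theorem gives the last assertion. $\square$

## 3. Lower Bounds

### 3.1. An identity for M-functionals

Fix an error function with left derivative $\phi$, and put $\Phi_F(\theta)=\mathbb E_F\phi(Y-\theta)$. Since $-\Phi_F$ is the right derivative of the expected error,

$$
\theta<S(F)\iff\Phi_F(\theta)>0. \tag{8}
$$

Consequently $F\le G$ implies $S(F)\ge S(G)$. Also $S(Y+y)=S(Y)+y$ for constants $y$. The values of $S$ at distributions on $[0,1]$ therefore lie in an interval of length one. If $F$ has a bounded density, then $\Phi_F$ is continuous and $\Phi_F(S(F))=0$.

Let $\nu_\theta$ be the nonnegative Stieltjes measure of $t\mapsto\phi(t-\theta)$ on $(0,1)$, and write $\nu_\theta(P)=\int P\,d\nu_\theta$. If $F$ and $F-P$ are Lipschitz cdfs on $[0,1]$, integration by parts gives

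$$
\Phi_{F-P}(\theta)=\Phi_F(\theta)+\nu_\theta(P). \tag{9}
$$

Both lower bounds come from the next identity. It uses the familiar fact that the upper level sets of an M-functional are half-spaces (see Lambert et al. 2008). It is analogous to the equal-area rule for scalar conservation laws.

**Lemma 3.** *Let $F$ be a Lipschitz cdf on $[0,1]$. Let $V$ and $P$ be Lipschitz functions vanishing at $0$ and $1$, with $|P|\le V$. Suppose that $F-zV-sP$ is a cdf for all $(z,s)\in[z_0,z_1]\times[s_0,s_1]$, and denote its M-functional by $S(z,s)$. Put $\eta(\theta)=\nu_\theta(P)/\nu_\theta(V)$, with $0/0=0$. Then*

$$
\int_{z_0}^{z_1}\big[S(z,s_1)-S(z,s_0)\big]\,dz=\int_{s_0}^{s_1}\int_{S(z_0,s)}^{S(z_1,s)}\eta(\theta)\,d\theta\,ds. \tag{10}
$$

*Proof.* Fix $\theta$ and let $\chi(z,s)$ be the indicator of $\theta<S(z,s)$. We claim that
$$
\int_{z_0}^{z_1}[\chi(z,s_1)-\chi(z,s_0)]\,dz=\eta(\theta)\int_{s_0}^{s_1}[\chi(z_1,s)-\chi(z_0,s)]\,ds .
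$$
If $\nu_\theta(V)=0$, then $\nu_\theta(P)=0$, so $\chi$ is constant by (8) and (9). Otherwise $\chi(z,s)=k'(z+\eta(\theta)s)$, where $k(y)=[y-y_0]_+$ for some $y_0$ and $k'$ is its left derivative. Both sides then equal the mixed difference of $k(z+\eta(\theta)s)$ over the corners of the rectangle. Integration over $\theta$ gives (10). $\square$

For the rest of this section, put
$$
a=\min\{\gamma\alpha/5,\ \gamma\bar\alpha/5,\ 1/L\},\qquad b=\gamma a/4,\qquad I=[\alpha-b,\alpha+b],
$$
$$
V(t)=\min\{1,\ t/a,\ (1-t)/a\}.
$$
Note that $V=1$ on $[\alpha-a,\alpha+a]$ and that $|zV'|\le\gamma/2$ for $|z|\le2b$. Any density on $[0,1]$ with values in $[1-\gamma,1+\gamma]$ defines a member of $\mathcal D_L$.

### 3.2. Real weights

**Proposition 1.** *Every $r$-term mixture satisfies*
$$
\sup_{F\in\mathcal D_L}|T(F)-A(F)|\ge\frac{\gamma^2b^2}{768\,\bar\alpha\,r^2}.
$$

*Proof.* Divide $I$ into $4r$ intervals $I_i$ of equal length. For $x\in[-1,1]^{4r}$, let
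$$
P(t)=\gamma\sum_ix_i\operatorname{dist}(t,\mathbb R\setminus I_i),\qquad F_{z,s}(t)=t-zV(t)-sP(t).
$$
We have $|P|\le b/4$ and $|P|\le V$. Also $F_{z,s}\in\mathcal D_L$ for $|z|\le2b$ and $|s|\le1$.

For each $j$ and each $z\in\{-2b,2b\}$, require that $\nu_{j,\theta}(P)=0$ at $\theta=S_j(F_{z,0})$. These are $2r$ homogeneous linear equations in $x$. They cut a nonempty polytope from the cube, and we take $x$ to be one of its vertices, a standard device in the theory of widths (Pinkus 1985). At least $2r$ coordinates of $x$ equal $\pm1$, so

$$
\int_0^1P^2\,dt\ge2r\cdot\frac{\gamma^2}{12}\Big(\frac b{2r}\Big)^3=\frac{\gamma^2b^3}{48r^2}. \tag{11}
$$

For $z=\pm2b$, the value $S_j(F_{z,s})$ does not depend on $s$. Indeed, let $\theta=S_j(F_{z,0})$. By (9), $\Phi_{j,F_{z,s}}(\theta)=0$. For $\theta'<\theta$, the function $\phi_j(y-\theta')-\phi_j(y-\theta)$ is nonnegative and has positive expectation under $F_{z,0}$. It therefore has positive expectation under $F_{z,s}$, because both densities are positive on $[0,1]$. By (8), $S_j(F_{z,s})=\theta$.

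Lemma 3 now shows that $\int_{-2b}^{2b}S_j(F_{z,s})\,dz$ is affine in $s$. Hence the linear functional
$$
\Lambda(\rho)=\int_{-2b}^{2b}\big[\rho(F_{z,1})-2\rho(F_{z,0})+\rho(F_{z,-1})\big]\,dz
$$
vanishes at every $S_j$, and so at $T$.

To compute $\Lambda(A)$, fix $t\in I$ and put $y=t-\alpha-sP(t)$. Then $|y|\le2b$, and
$$
\int_{-2b}^{2b}[F_{z,s}(t)-\alpha]_+\,dz=\tfrac12(y+2b)^2 .
$$
The second difference of this expression at $s=-1,0,1$ is $P(t)^2$. Points outside $I$ contribute nothing. By (5), $\Lambda(A)=-\bar\alpha^{-1}\int P^2$. Since $|\Lambda(T-A)|\le16b\sup_{\mathcal D_L}|T-A|$, the result follows from (11). $\square$

**Remark 1.** The same proof gives a lower bound of order $r^{-2}$ for every spectral risk measure $\int_0^1w(\tau)\mathsf{V@R}_\tau\,d\tau$ other than the mean. Take for $\alpha$ a point of increase of the nondecreasing function $w$. The quadratic $\frac1{2\bar\alpha}(y+2b)^2$ is then replaced by a function with second derivative $w(\alpha+y+2b)-w(\alpha+y-2b)$. This is bounded away from zero in the range $|y|\le5b/4$ that occurs. The constant now depends on $w$.

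### 3.3. Nonnegative weights

The proof has two parts. We first show that, in an accurate nonnegative mixture, many of the $S_j$ must respond mainly to probability near one location, as quantiles do. We then show that such a functional jumps across a gap in the support, so its weight must be small.

**Proposition 2.** *Every $r$-term mixture with nonnegative weights satisfies $\sup_{F\in\mathcal B_L}|T(F)-A(F)|\ge c/r$.*

*Proof.* Denote the supremum by $\epsilon$. Put $\zeta=\gamma b/4$ and $M=(\alpha-a,\alpha+a)$. Let $W(t)=[1-|t-\alpha|/b]_+$. Let $P$ be the continuous function that equals $V$ outside $M$, vanishes on $I$, and is linear on the two remaining intervals. Then $0\le P\le V$. The cdfs
$$
F_{z,s,x}(t)=t-zV(t)-sP(t)-xW(t),\qquad |z|\le2b,\quad 0\le s,x\le\zeta,
$$
belong to $\mathcal D_L$. Define $\eta_j(\theta)=\nu_{j,\theta}(P)/\nu_{j,\theta}(V)\in[0,1]$ and the open intervals
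$$
J_j(z,s)=\big(S_j(F_{z,s,0}),\,S_j(F_{z,s,\zeta})\big).
$$
Each has length at most one.

*Step 1: the $\eta_j$ are small on average.* Since $P$ vanishes on the support of $W$, formula (5) shows that
$$
\Delta(z)=A(F_{z,s,\zeta})-A(F_{z,s,0})
$$
does not depend on $s$. On $I$, the cdfs lie below $\alpha$ when $z=2b$ and above $\alpha$ when $z=-2b$. Thus $\Delta(2b)=0$ and $\Delta(-2b)=\zeta b/\bar\alpha$. Moreover,

$$
\Big|\sum_j\lambda_j|J_j(z,s)|-\Delta(z)\Big|\le2\epsilon. \tag{12}
$$

Apply Lemma 3 with $x=\zeta$ and with $x=0$, and subtract. The function $\eta_j$ is the same in both applications, so
$$
\int_{-2b}^{2b}\big(|J_j(z,\zeta)|-|J_j(z,0)|\big)\,dz=\int_0^\zeta\Big(\int_{J_j(2b,s)}\eta_j-\int_{J_j(-2b,s)}\eta_j\Big)\,ds .
$$
Multiply by $\lambda_j$ and sum. By (12), the left side is at most $16b\epsilon$ in absolute value. Also $\sum_j\lambda_j\int_{J_j(2b,s)}\eta_j\le2\epsilon$ for every $s$. Hence there is an $s\in[0,\zeta]$ for which the intervals $J_j:=J_j(-2b,s)$ satisfy

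$$
\sum_j\lambda_j\int_{J_j}\eta_j\le\Big(\frac{16b}\zeta+2\Big)\epsilon,\qquad \sum_j\lambda_j|J_j|\ge\frac{\zeta b}{\bar\alpha}-2\epsilon. \tag{13}
$$

*Step 2: a small $\eta_j$ forces a small weight.* We show that

$$
\lambda_j\le\frac4{a\bar\alpha}\big(\epsilon+\eta_j(\theta)\big)\qquad\text{for all }\theta\in J_j. \tag{14}
$$

Fix $j$ and $\theta\in J_j$, and abbreviate $\nu=\nu_{j,\theta}$ and $\eta=\eta_j(\theta)$. If $\eta\ge a/2$, then (14) follows from $\lambda_j\le1$. Suppose that $\eta<a/2$.

By (8), the affine function $x\mapsto\Phi_{j,F_{-2b,s,x}}(\theta)$ is nonpositive at $0$ and positive at $\zeta$. Thus $\nu(W)>0$, and so $\nu(M)>0$. Also, some $F^*=F_{-2b,s,x}$ satisfies $\Phi_{j,F^*}(\theta)=0$. Let $u^*$ be the $\nu$-average of $F^*$ over $M$. Then $|u^*-\alpha|\le a+2b+\zeta\le2a$.

Suppose that $G\in\mathcal B_L$ equals a constant $u$ on $M$. Outside $M$,
$$
|F^*(t)-G(t)|\le\min\{1,Lt,L(1-t)\}\le V(t)=P(t).
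$$
Furthermore $\nu(P)=\eta\nu(V)\le\eta(\nu(M)+\nu(P))$, which gives $\nu(P)\le2\eta\nu(M)$. By (9),

$$
\big|\Phi_{j,G}(\theta)-(u^*-u)\nu(M)\big|\le2\eta\,\nu(M). \tag{15}
$$

For $|u-\alpha|\le3a$, let $G_u$ spread mass $u$ uniformly on $[0,\alpha-2a]$ and mass $1-u$ uniformly on $[\alpha+a,1-a]$. By the choice of $a$, both $G_u$ and its translate to the right by $a$ belong to $\mathcal B_L$. Both cdfs equal $u$ on $M$.

Take $\tau\in(2\eta,a)$. Apply (15) and (8) to $G_{u^*-\tau}$ and to the translate of $G_{u^*+\tau}$. This gives
$$
S_j(G_{u^*-\tau})>\theta\ge S_j(G_{u^*+\tau})+a .
$$
Since $G_{u^*-\tau}\le G_{u^*+\tau}$, every other $S_i$ is also at least as large at $G_{u^*-\tau}$ as at $G_{u^*+\tau}$. The weights are nonnegative and the two cdfs differ by at most $2\tau$. Therefore
$$
a\lambda_j\le T(G_{u^*-\tau})-T(G_{u^*+\tau})\le2\epsilon+2\tau/\bar\alpha .
$$
Letting $\tau\downarrow2\eta$ proves (14).

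*Step 3: counting the terms.* Multiply (14) by $\lambda_j$, integrate over $J_j$, and sum. By (13), $\sum_j\lambda_j^2|J_j|\le C\epsilon$. The Cauchy–Schwarz inequality gives
$$
\Big(\sum_j\lambda_j|J_j|\Big)^2\le r\sum_j\lambda_j^2|J_j|\le Cr\epsilon .
$$
Either $\epsilon\ge\zeta b/(4\bar\alpha)$, or by (13) the left side is at least $(\zeta b/(2\bar\alpha))^2$. In both cases $\epsilon\ge c/r$. $\square$

## 4. Upper Bounds

### 4.1. Nonnegative weights and densities bounded below

**Proposition 3.** *For all $\delta$ below a constant depending on $\alpha$ and $L$, some mixture of at most $C\delta^{-1}\log(1/\delta)$ functionals $S_{0,z}$, with positive weights, has error at most $C\delta^2$ on $\mathcal D_L$.*

*Proof.* Let $Y$ have distribution in $\mathcal D_L$. Let $F_\delta$ and $Q_\delta$ be the cdf and the quantile function of $Y+\delta Z$, so that $Q_\delta(z)=S_{0,z}(Y)$. By Lemma 1, it suffices to approximate $\int_\alpha^1Q_\delta$ within $C\delta^2$ by a positive quadrature rule, independent of $Y$, of total weight $\bar\alpha$.

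For $t\in[-\delta,1+\delta]$,
$$
F_\delta'(t)\ge L^{-1}\Pr(0\le t-\delta Z\le1)\ge c_1:=L^{-1}\Pr(1\le Z\le2).
$$
Also $F_\delta(0)\le L\delta$ and $F_\delta(1)\ge1-L\delta$. If $L\delta<\min\{\alpha,\bar\alpha\}$, it follows that $[\alpha,1-L\delta]\subset F_\delta([0,1])$. By Lemma 2, $Q_\delta$ is holomorphic and bounded by $2$ on the disc of radius $c_1\delta/4$ about each point of $[\alpha,1-L\delta]$.

Divide this interval into $O(1/\delta)$ pieces of length at most $c_1\delta/4$. On each piece, $Q_\delta$ is within $4\cdot4^{-n}$ of its Taylor polynomial of degree $2n-1$ at the midpoint. The $n$-point Gauss–Legendre rule has positive weights and integrates that polynomial exactly. With $n=\lceil\log_2(1/\delta)\rceil$, the total error is $O(\delta^2)$.

On $[1-L\delta,1]$, replace $Q_\delta$ by the single value $q=Q_\delta(1-L\delta)\in[0,1]$. We have $c_1(1-q)\le F_\delta(1)-F_\delta(q)\le L\delta$. The resulting error is
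$$
\mathbb E[Y+\delta Z-q]_+\le\tfrac L2\,\mathbb E(1-q+\delta|Z|)^2\le C\delta^2 .\qquad\square
$$

### 4.2. Real weights

When the support has a gap, $Q_\delta$ is extremely steep there and the preceding argument fails. The quadratic term in (6) repairs this, because $G(x)+\kappa x$ has slope at least $\kappa$. It also introduces a bias. We remove the bias by extrapolating from several positive values of $\kappa$ to $\kappa=0$, and this is where negative weights enter.

**Proposition 4.** *For each $\delta\in(0,1/2]$ there is a mixture $T_\delta$ with at most $C\delta^{-1}\log^4(1/\delta)$ terms such that*

$$
|T_\delta(Y)-A(Y+\delta Z)|\le C\delta^2\qquad\text{whenever }|Y-\mathbb EY|\le1\text{ a.s.} \tag{16}
$$

*Its error functions are $t^2$ and functions (6) with $\kappa>0$, one of which may be translated. Here $C$ depends only on $\alpha$.*

The proof is in Appendix A. No density is assumed in (16), so the bound applies to empirical distributions as well.

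*Proof of Theorem 1.* Part (i) and the upper bound in (ii) were proved in Section 2.1. The other lower bounds are Propositions 1 and 2. For the upper bound in (iii), combine Proposition 4 with Lemma 1 and take $\delta=C(\log r)^4/r$. For the upper bound in (iv), take $\delta=C(\log r)/r$ in Proposition 3. These choices are admissible for large $r$. The rule (4) covers the remaining $r$ after $C$ is enlarged. $\square$

## 5. Large Sample Statistical Inference

Consider independent observations from the model
$$
Y=\beta_0+\boldsymbol\beta^{\mathsf T}\boldsymbol X+\varepsilon .
$$
Assume that $\boldsymbol X$ has a fixed bounded distribution with nonsingular covariance matrix, and that $\varepsilon$ is independent of $\boldsymbol X$ with distribution in $\mathcal B_L$. The target is $\mathsf{AV@R}_\alpha(Y\mid\boldsymbol x)=\beta_0+\boldsymbol\beta^{\mathsf T}\boldsymbol x+A(\varepsilon)$ at a fixed $\boldsymbol x$.

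Let $\tilde{\boldsymbol\beta}$ be the least squares slope. The least squares residual (LSR) estimator of Chun et al. (2011) is $\tilde{\boldsymbol\beta}^{\mathsf T}\boldsymbol x$ plus the empirical $\mathsf{AV@R}_\alpha$ of the values $Y_i-\tilde{\boldsymbol\beta}^{\mathsf T}\boldsymbol X_i$.

**Theorem 2.** (a) *There are deterministic error functions and real weights, depending only on $\alpha$ and $N$, with $r=O(N^{1/4}\log^5N)$, such that the estimator obtained from (3) differs from the LSR estimator by $o_p(N^{-1/2})$. This holds uniformly over noise distributions in $\mathcal B_L$, and both estimators are uniformly $\sqrt N$-consistent.*

(b) *Suppose that there are no predictors, and let $\hat F_N$ be the empirical cdf. For every $N$ and every $r$-term mixture $T$ with nonnegative weights, there is an $F\in\mathcal B_L$ such that*
$$
\Pr\nolimits_F\big(|T(\hat F_N)-A(F)|\ge c/r\big)\ge1-2\exp(-2c^2N/r^2).
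$$
*Consequently, deterministic nonnegative mixtures with $r_N$ terms can be uniformly $\sqrt N$-consistent over $\mathcal B_L$ only if $\liminf r_N/\sqrt N>0$.*

The proof is in Appendix B. The weights in (a) can be large. They do not amplify the sampling error, because (16) holds for the empirical distribution itself.

## 6. Conclusions

Among nonnegative mixtures, the midpoint rule has the best possible order on $\mathcal B_L$, and hence also on the class of all distributions on $[0,1]$. Its error can be nearly squared by smoothing the check functions if the density is bounded below. Negative weights give the same exponent without that assumption, and no mixture has a better exponent on either $\mathcal B_L$ or $\mathcal D_L$.

We have not determined whether the logarithmic factors in Theorem 1 are necessary. If atoms are allowed and the weights are real, our results place the best error only between orders $r^{-2}$ and $r^{-1}$. Unbounded distributions are not treated. Finally, the constants in Proposition 4 are large, and we make no claim that this construction is competitive at moderate $r$.

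## Appendix A: Proof of Proposition 4

Put $\mu=\mathbb EY$, $\ell=\log(1/\delta)$ and $n=\lceil2\log_2(1/\delta)\rceil$, so that $2^{-n}\le\delta^2<2^{1-n}$. Let $G$ and $x_\kappa$ be as in (7). All constants, nodes and weights below are independent of $Y$.

*Step 1: decomposition into analytic pieces.* Define
$$
H(u)=\tfrac12\big(\bar\alpha|u|+\alpha|u-1|-|u-\alpha|\big).
$$
On $[0,1]$ this equals $\min\{\bar\alpha u,\alpha(1-u)\}$. Let $Q$ be the quantile function of $G$. Integration by parts and $\int_0^1Q=0$ give
$$
\int_{\mathbb R}H(G(x))\,dx=-\int_0^1QH'=\int_\alpha^1Q=\bar\alpha\big(A(Y+\delta Z)-\mu\big).
$$
Since $|Y-\mu|\le1$ and $1-K(y)\le e^{-2y}$,

$$
\int_{|x|>2}\big|G(x)-\mathbf 1_{\{x>0\}}\big|\,dx\le\delta e^{-2/\delta}. \tag{17}
$$

It therefore suffices to approximate $\int_{-2}^2H(G(x))\,dx$ within $O(\delta^2)$.

We resolve the corners of $H$ on a geometric sequence of scales, in the spirit of Newman's (1964) approximation of $|u|$. Put $p_\sigma(u)=\sigma\log(2\cosh(u/\sigma))$. Let $H_\sigma$ be obtained from $H$ by replacing each absolute value by $p_\sigma$. For real $u$,
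$$
|H_\sigma(u)-H(u)|\le\sigma,\qquad p_{\sigma/2}(u)-p_\sigma(u)=\sigma\,(p_{1/2}-p_1)(u/\sigma).
$$
Telescope from $\sigma=1$ to $\sigma=2^{-n}$. This shows that $H$ is uniformly within $\delta^2$ of a linear combination of $3n+1$ functions $h((u-u_0)/\sigma)$, where
$$
h\in\{H_1,\ p_{1/2}-p_1\},\qquad u_0\in\{0,\alpha,1\},\qquad\delta^2<\sigma\le1 .
$$
The absolute values of the coefficients sum to at most $3$.

Both choices of $h$ are holomorphic near the strip $|\operatorname{Im}u|\le1/2$. On that strip,

$$
|h(u)|+|h'(u)|\le Ce^{-|\operatorname{Re}u|}. \tag{18}
$$

Indeed, $p_\sigma(u)=\pm u+\sigma\log(1+e^{\mp2u/\sigma})$ for $\pm\operatorname{Re}u>0$, and the linear parts cancel in $h$.

Fix one triple $(h,u_0,\sigma)$, and put
$$
\Gamma(\kappa)=\int_{-2}^2h\Big(\frac{G(x)+\kappa x-u_0}\sigma\Big)\,dx .
$$
It remains to approximate $\Gamma(0)$ within $O(\delta^2)$.

*Step 2: extrapolation in $\kappa$.* By (18) and Cauchy's inequality, $|h^{(n)}|\le Cn!\,2^n$ on the real line. Hence $|\Gamma^{(n)}|\le Cn!\,(4/\sigma)^n$. Interpolate $\Gamma$ at the nodes
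$$
\kappa_i=\frac{\sigma(n+i)}{16n}\in\Big(\frac\sigma{16},\frac\sigma8\Big],\qquad i=1,\dots,n .
$$
The Lagrange remainder formula gives

$$
\Big|\Gamma(0)-\sum_{i=1}^nw_i\Gamma(\kappa_i)\Big|\le C\Big(\frac4\sigma\Big)^n\Big(\frac\sigma8\Big)^n\le C\delta^2,\qquad w_i=\prod_{k\ne i}\frac{n+k}{k-i}. \tag{19}
$$

Moreover,
$$
\sum_i|w_i|\le\frac{(4n)^{n-1}}{(n-1)!}\le16^n\le16\,\delta^{-8}.
$$
It is thus enough to approximate each $\Gamma(\kappa_i)$ within $O(\delta^{10})$.

*Step 3: quadrature.* Fix $\kappa=\kappa_i$ and extend the integral defining $\Gamma(\kappa)$ to the whole line. By (17) and (18), this adds the constant
$$
\int_{|x|>2}h\Big(\frac{\mathbf 1_{\{x>0\}}+\kappa x-u_0}\sigma\Big)\,dx,
$$
up to an error $O(\delta^{-1}e^{-2/\delta})=O(\delta^{10})$. Substitute $x=x_\kappa(u_0+\sigma u)$ and integrate by parts. The extended integral becomes
$$
\int_{\mathbb R}f(u)\,du,\qquad f(u)=-h'(u)\,x_\kappa(u_0+\sigma u).
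$$

For real $z$ we have $|x_\kappa(z)|\le(1+|z|)/\kappa$. Recall that $\kappa>\sigma/16>\delta^2/16$. By Lemma 2, $f$ is holomorphic on the strip $|\operatorname{Im}u|<d:=\delta/32$, and there

$$
|f(u)|\le C\delta^{-2}(1+|\operatorname{Re}u|)\,e^{-|\operatorname{Re}u|}. \tag{20}
$$

We use the following bound (Trefethen and Weideman 2014, Theorem 5.1). Suppose that $f$ is holomorphic on $|\operatorname{Im}u|<d$ and tends to zero uniformly as $|u|\to\infty$ in this strip. Suppose also that $|f|$ has integral at most $B$ along each horizontal line in the strip. Then, for every step $\xi>0$,
$$
\Big|\xi\sum_{k\in\mathbb Z}f(k\xi)-\int_{\mathbb R}f\Big|\le\frac{2B}{e^{2\pi d/\xi}-1}.
$$

Here $B=C\delta^{-2}$. With $\xi=d/(2\ell)$, the error is $O(\delta^{4\pi-2})=O(\delta^{10})$. By (20), dropping the terms with $|k\xi|>13\ell$ costs another $O(\delta^{10})$. So $\Gamma(\kappa)$ is within $O(\delta^{10})$ of a constant plus a linear combination of $O(\ell^2/\delta)$ values $x_\kappa(z)$.

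*Step 4: assembling the mixture.* There are $3n+1$ pieces and $n$ values of $\kappa$ for each, which gives $O(\ell^4/\delta)$ terms. By (7), $x_\kappa(z)=S_{\kappa,z}(Y)-\mu$. We have therefore obtained
$$
A(Y+\delta Z)=c_0+\Big(1-\sum_j\lambda_j\Big)\mu+\sum_j\lambda_jS_{\kappa_j,z_j}(Y)+O(\delta^2).
$$
The mean is the M-functional of $t^2$, and the weights sum to one. To absorb $c_0$, choose a term with weight $\lambda\ne0$ and replace its error function $\psi(t)$ by $\psi(t+c_0/\lambda)$. $\square$

## Appendix B: Proof of Theorem 2

*(a)* Take $T_\delta$ from Proposition 4 with $\delta=N^{-1/4}/\log N$. Index its quadratic error function by $j=0$. Multiplying an error function by a positive constant leaves its M-functional unchanged. We may therefore arrange that
$$
\sum_{j\ge1}\sup_t\psi_j''(t)\le1/N .
$$
All stochastic orders below are uniform over $\mathcal B_L$. With probability tending to one, the design has full rank and (3) has a unique solution.

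Put $e_i=Y_i-\check{\boldsymbol\beta}^{\mathsf T}\boldsymbol X_i$, and let $R=\max_ie_i-\min_ie_i$. The optimality condition for $\theta_j$ is $\sum_i\psi_j'(e_i-\check\theta_j)=0$. It implies that $|\psi_j'(e_i-\check\theta_j)|\le R\sup\psi_j''$ for every $i$. The optimality condition for $\boldsymbol\beta$ then reads
$$
2\hat{\boldsymbol\Sigma}(\tilde{\boldsymbol\beta}-\check{\boldsymbol\beta})=O(R/N),
$$
where $\hat{\boldsymbol\Sigma}$ is the sample covariance matrix of the predictors. Since $R\le1+O(\|\check{\boldsymbol\beta}-\boldsymbol\beta\|)$ and $\tilde{\boldsymbol\beta}-\boldsymbol\beta=O_p(N^{-1/2})$, we obtain

$$
\check{\boldsymbol\beta}-\tilde{\boldsymbol\beta}=O_p(1/N). \tag{21}
$$

Let $\hat F_e$ be the empirical distribution of the $e_i$. Then $\sum_j\lambda_j\check\theta_j=T_\delta(\hat F_e)$. The density bound gives $|\varepsilon-\mathbb E\varepsilon|\le1-1/(2L)$. Thus, with probability tending to one, all the $e_i$ are within $1$ of their average, and (16) applies to $\hat F_e$.

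The sets $\{(\boldsymbol x,y):y-\boldsymbol b^{\mathsf T}\boldsymbol x\in I\}$, indexed by vectors $\boldsymbol b$ and intervals $I$, form a Vapnik–Chervonenkis class. On such a class, empirical and true probabilities differ uniformly by $O_p(N^{-1/2})$, with constants independent of the distribution (van der Vaart and Wellner 1996). Each of these sets has probability at most $L|I|$. So Lemma 1 applies to $\hat F_e$ with $\omega=O_p(N^{-1/2})$, and
$$
T_\delta(\hat F_e)-A(\hat F_e)=O_p\big(\delta^2+\delta N^{-1/2}\big)=o_p(N^{-1/2}).
$$

The functional $A$ is $1$-Lipschitz in the supremum norm on random variables. By (21), replacing $\check{\boldsymbol\beta}$ by $\tilde{\boldsymbol\beta}$ therefore costs $O_p(1/N)$. This proves the equivalence. Replacing $\tilde{\boldsymbol\beta}$ by $\boldsymbol\beta$ costs $O_p(N^{-1/2})$. By (5), so does replacing the empirical noise distribution by the true one. This proves the consistency assertion.

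*(b)* Let $I_0=[y_0,y_1]$ be the interval centered at $1/2$ with length $(1+1/L)/2$. Since $L|I_0|>1$, Proposition 2 can be applied after rescaling $I_0$ to $[0,1]$. It gives an $F_0\in\mathcal B_L$, supported on $I_0$, with $|T(F_0)-A(F_0)|\ge2c_1/r$. Here $c_1>0$ depends only on $\alpha$ and $L$, and we may assume that $c_1\le1-y_1$.

Suppose that $T(F_0)>A(F_0)$, the other case being symmetric. Put $c=c_1\bar\alpha$ and $\tau=c/r$. Obtain $F$ from $F_0$ by removing its lowest mass $\tau$ and spreading that mass uniformly on $[y_1,1]$. Then $F\in\mathcal B_L$, we have $F=[F_0-\tau]_+$ on $[0,y_1]$, and $A(F)\le A(F_0)+c_1/r$ by (5).

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) states that, under $F$, the event $\sup|\hat F_N-F|\le\tau$ has probability at least $1-2e^{-2N\tau^2}$. Almost surely $\hat F_N$ vanishes wherever $F$ does, so on this event $\hat F_N\le F_0$. A nonnegative mixture is monotone. Hence
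$$
T(\hat F_N)\ge T(F_0)\ge A(F)+c_1/r\ge A(F)+c/r .
$$
If $r_N/\sqrt N\to0$ along a subsequence, then along it the probability bound tends to one while $\sqrt N\,c/r_N\to\infty$. This excludes uniform $\sqrt N$-consistency. $\square$
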